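\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\risk}{\mathcal E_n}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\fb}{\mathfrak b}

\title{Exact Minimax Posterior Contraction for Sparse Neural Networks\\ in Composite Besov Spaces, with Extensions to Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lin, Park and Jeong proved that sparse Bayesian ReLU networks learn compositions of anisotropic Besov functions at a rate given by a layerwise exponent and a factor $(\log n)^{3/2}$. We show that their adaptive spike-and-slab and shrinkage priors attain the minimax risk of every such composite class up to a constant. This removes the logarithm, and it improves the power of $n$ whenever the layerwise exponent is not sharp. For continuous components we also drop all assumptions on the covariate distribution. If any estimator that knows the design and the class has risk $O(n^{-a}(\log n)^{a'})$ with $0<a<1$, then so does the posterior. The proof does not compute the minimax rate. It attaches a number of dyadic cells to each composite function, and shows that this number bounds both the prior cost of the function from above and the difficulty of the class from below.
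\end{abstract}

\section{Introduction}

Deep neural networks (NNs) can exploit several kinds of structure in a regression problem. The target may be smoother in some directions than in others, it may be built from functions of few variables, and the covariates may fill only a small part of their space. A Bayesian neural network (BNN) with a prior on its own size can adapt to such structure without being told that it is present. The natural standard for this adaptation is the minimax risk of a statistician who knows the function class and the design.

Composite anisotropic Besov classes are a demanding test of this standard. The available upper bounds treat each layer as a separate problem and keep the slowest of the resulting rates. An outer function, however, only has to be learned where the inner functions send the data. The distribution of these hidden variables is often singular, even for a uniform design, and it changes with the target. The layerwise rate can therefore be too slow by a power of $n$. In this paper we compare the posterior directly with the minimax risk, whatever its order may be.

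\subsection{Related works and our contribution}

\textbf{Frequentist works.}
Rates with logarithmic factors were obtained for H\"older compositions in \cite{SH,KL}, and for anisotropic Besov compositions by Suzuki and Nitanda \cite{SN}. Yang and Fan \cite{YF} treat the latter with fully connected networks, and their bounds for compositions are sharp up to logarithms in special cases. For a single H\"older class, the logarithm was removed in \cite{LBS}. The geometry of the design has been measured by its Minkowski dimension \cite{NI} and its entropic dimension \cite{CB}. The closest result of this kind is due to Nagler and Langer \cite{NL}. They consider H\"older components of smoothness at least one, each acting on a set of given Minkowski dimension. A tuned least squares network then attains $(\log n/n)^{s/(2s+d)}$ for the hardest pair $(s,d)$ of smoothness and dimension.

\textbf{Bayesian works.}
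Near-minimax contraction is known for sparse priors on H\"older and Besov balls \cite{PR,LL} and for dense priors on H\"older compositions \cite{KK}. Castillo and Egels \cite{CE}, working mainly with fractional posteriors, cover anisotropy, compositions and Minkowski dimension in separate results. Nguyen et al.\ \cite{NWA} allow any design for a fractional posterior over shallow networks, with a rate governed by the ambient dimension. Our starting point is Lee et al.\ \cite{LLPJ}, who obtain the rate $n^{-\tilde s^*/(2\tilde s^*+1)}(\log n)^{3/2}$ for the ordinary posterior on composite anisotropic Besov classes, under a bounded design density. Here $\tilde s^*$ is the layerwise smoothness.

\textbf{Our contribution.}
We keep the adaptive priors of \cite{LLPJ} and strengthen the conclusion in three ways (see Table~\ref{tab}).
\begin{enumerate}
\item In their setting, the posterior attains the minimax risk up to a constant (Theorem~\ref{thm:exact}). This includes discontinuous first layers, outer layers that are not Lipschitz, and classes for which $\tilde s^*$ is the wrong exponent.
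\item For continuous components, a comparison with the minimax risk holds separately for every design, with a constant that does not depend on the design (Theorem~\ref{thm:design}).
\item The depth may be any positive multiple of $\log n$, and the weight density needs a lower bound only on $[-1,1]$. In \cite{LLPJ}, the depth constant and this interval must be large in terms of the unknown smoothness.
\end{enumerate}
To our knowledge, the first two statements have not been shown for a network posterior or a network estimator.

Several tools are borrowed. Stopping-time partitions for general measures go back to Birman and Solomyak \cite{BS}; see \cite{KN} for their relation to multifractal spectra and \cite{CDDD} for tree coding. Our networks combine bit extraction \cite{BHLM}, the bucketed memorization of \cite{VYS,NL}, and the division of a tree into small pieces used in succinct data structures \cite{GRR}. Passing a perturbation through cusp-shaped outer layers is the idea behind the lower bound in \cite{SH}. What we add is a choice of cusps and stopping rule, fitted to the given target, for which the two bounds meet without loss.

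\begin{table}[t]
\centering\small
\caption{Results for composite classes. LS denotes least squares with a tuned architecture.}\label{tab}
\begin{tabular}{lllll}
\toprule
Study & Method & Components & Design & Rate\\
\midrule
\cite{SN} & LS & Aniso.\ Besov & Bounded density & Layerwise, with logarithms\\
\cite{NL} & LS & H\"older, $s\ge1$ & Minkowski bounds & Layerwise, with a logarithm\\
\cite{LLPJ} & Posterior & Aniso.\ Besov & Bounded density & Layerwise, with logarithms\\
Theorem \ref{thm:exact} & Posterior & Aniso.\ Besov & Bounded density & Minimax\\
Theorem \ref{thm:design} & Posterior & Continuous aniso.\ Besov & Arbitrary & Minimax, averaged over $m\le n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Setup}

\textbf{Notation.}
The uniform distribution on a unit cube is $\Leb$, and $U(\cdot)$ denotes a unit ball. Positive constants $c,C$ may change from line to line. They may depend on the parameters of the class, the constants in the assumptions, and auxiliary exponents such as $\delta$. They do not otherwise depend on the target or the design, and they never depend on $n$. The symbols $\lesssim$ and $\asymp$ hide such constants.

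\textbf{Model.}
The data $\mathcal D_n$ consist of independent pairs
\[
Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X,\quad \xi_i\sim \mathrm N(0,\sigma_0^2),\quad i=1,\dots,n,
\]
where $P_X$ is a Borel probability measure on $[0,1]^d$ and $\xi_i$ is independent of $X_i$.

\textbf{Neural network.}
Let $\zeta(u)=u\vee0$. A ReLU network with $L$ hidden layers of width $D$ has $T=T(L,D)$ weights and biases, collected in $\theta$, and computes a function $f_\theta$. Its sparsity $\|\theta\|_0$ is the number of nonzero parameters. The regression function is modelled as $f=\clip\circ f_\theta$, where $\clip$ is the projection onto $[-1,1]$.

\subsection{Anisotropic Besov spaces}

For $s\in(0,\infty)^t$, put $\underline s=\min_js_j$, $\overline s=\max_js_j$, $\tilde s=(\sum_j1/s_j)^{-1}$ and $r=\lfloor\overline s\rfloor+1$. Let $w_{r,p}(g,u)=\sup_{|y_j|\le u_j}\|\Delta_y^rg\|_{L^p}$, where the $r$th difference is set to zero if it involves a point outside the domain. For $0<p,q\le\infty$, define
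\[
\|g\|_{\B^s_{p,q}}=\|g\|_{L^p}+\Big\|\big(2^i\,w_{r,p}(g,(2^{-i/s_1},\dots,2^{-i/s_t}))\big)_{i\ge0}\Big\|_{\ell_q}.
\]
The domain is $[0,1]^t$ unless we specify $\R^t$. If $\kappa:=\tilde s-1/p$ is positive, each element of the space has a continuous version, and we always use that version.

The vector $s$ determines a binary tree of \emph{cells}. Start from the root $[0,1]^t$. When coordinate $j$ has been halved $k_j$ times, halve every cell along the first coordinate that minimizes $s_jk_j$, assigning the cut to the upper half. After $k$ steps this gives a partition $\Q_k$ into $2^k$ cells of \emph{level} $k$. The numbers $s_jk_j$ differ by at most $\overline s$, and $k\tilde s$ is a weighted mean of them. The sides of a cell of level $k$ therefore satisfy $\ell_{k,j}\asymp2^{-k\tilde s/s_j}$.

\subsection{Composite Besov spaces}

We use the class of \cite{LLPJ}. Fix $H\ge1$, dimensions $d^{(0)}=d,d^{(1)},\dots,d^{(H)}=1$, integers $1\le t^{(h)}\le d^{(h-1)}$ and vectors $s^{(h)}\in(0,\infty)^{t^{(h)}}$. Let $\F$ consist of all $f=f_H\circ\dots\circ f_1$ with $\|f\|_\infty\le1$ such that
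\[
f_h(z)=\big(g_{h,j}(z_{I_{h,j}})\big)_{j\le d^{(h)}},\qquad g_{h,j}\in U(\B^{s^{(h)}}_{p,q}).
\]
Here $I_{h,j}$ is any set of $t^{(h)}$ coordinates, and $g_{h,j}$ takes values in $[0,1]$ when $h<H$. The case $H=1$, $t^{(1)}=d$ is a bounded anisotropic Besov ball. We write $\kappa_h=\tilde s^{(h)}-1/p$.

Given a representation of $f$ and a design $\mu$, let $X\sim\mu$, $Z^{(0)}=X$ and $Z^{(h)}=f_h(Z^{(h-1)})$. The distribution $\nu_{h,j}$ of $Z^{(h-1)}_{I_{h,j}}$ is called the \emph{input law} of $g_{h,j}$.

\section{Main results}

We compare the posterior risk with the minimax risk, defined respectively by
\begin{align*}
\risk(f_0)&=\E\int\Big\{\|f-f_0\|^2_{L^2(P_X)}+(\sigma^2-\sigma_0^2)^2\Big\}\,d\Pi(f,\sigma\mid\mathcal D_n),\\
R_n(\mu)&=\inf_{\hat f}\sup_{f_0\in\F}\E\|\hat f-f_0\|^2_{L^2(\mu)}.
\end{align*}
In the second line the design is $\mu$, and $\hat f$ may depend on $\mu$, $\sigma_0$ and $\F$. Jensen's inequality, applied to the posterior mean, gives $R_n(P_X)\le\sup_\F\risk$. By Markov's inequality, $\risk(f_0)\lesssim\epsilon_n^2$ implies that
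\[
\Pi\big(\|f-f_0\|_{L^2(P_X)}+|\sigma^2-\sigma_0^2|>M_n\epsilon_n\mid\mathcal D_n\big)\to0
\]
in probability whenever $M_n\to\infty$. This is the form of contraction proved in \cite{LLPJ}.

\subsection{Assumptions and priors}

\begin{description}
\item[(A1)] $f_0\in\F$, with $\tilde s^{(1)}>(1/p-1/2)_+$ and $\kappa_h>0$ for $h\ge2$.
\item[(A2)] $P_X$ has a Lebesgue density bounded by a constant $K_X$.
\item[(A3)] $\sigma_0\in[\underline\sigma,\overline\sigma]\subset(0,\infty)$. Under the prior, $\sigma$ is independent of the network, lies in this interval, and has a density bounded away from zero there.
\end{description}

Fix any $C_L,\lambda_D,\lambda_S>0$. The depth is $L_n=\lceil C_L\log n\rceil$, and
\begin{equation}\label{eq:hyper}
\pi_D(D)\propto e^{-\lambda_DD(\log D)^3},\qquad \pi_S(S)\propto e^{-\lambda_SS(\log S)^2},\qquad D,S\ge1.
\end{equation}
The \emph{spike-and-slab prior} draws $D$ and $S$ independently from \eqref{eq:hyper} and selects $S\wedge T$ parameters uniformly at random. These are independent with density $\tilde\pi$, and the others are zero. The \emph{shrinkage prior} draws $D$ and then all $T$ parameters independently from $\tilde\pi$. The density may depend on $n$. Throughout, it satisfies the following conditions for large $n$.
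\begin{description}
\item[(B1)] $\int_{|u|>n}\tilde\pi(u)\,du\le e^{-cn}$.
\item[(B2)] $\inf_{|u|\le1}\tilde\pi(u)\ge e^{-C(\log n)^2}$.
\item[(B3)] For the shrinkage prior only, $\int_{|u|>a_n}\tilde\pi(u)\,du\le e^{-c(\log n)^2}$, where $a_n=n^{-2L_n}$.
\end{description}
These follow from the conditions in \cite{LLPJ}, with $a_n$ computed from the depth that the prior uses. In particular, Gaussian slabs and the relaxed spike-and-slab mixtures of that paper are allowed.

\subsection{Posterior contraction under a bounded design density}

\begin{theorem}[Exact minimax rate]\label{thm:exact}
Assume (A1)--(A3). For either prior and all $n\ge2$,
\[
\sup_{f_0\in\F}\risk(f_0)\le C\,R_n(\Leb).
\]
If the density of $P_X$ is also bounded below by a positive constant, then $\sup_{f_0\in\F}\risk(f_0)\asymp R_n(P_X)$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The uniform design satisfies (A2), so no procedure has a better rate under these assumptions.

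\subsection{Posterior contraction under an arbitrary design}

A discontinuous Besov function is determined only up to Lebesgue null sets. To allow singular designs, we ask that the first layer be continuous too.

\begin{theorem}[Arbitrary design]\label{thm:design}
Assume (A1), (A3) and $\kappa_1>0$, and let $\delta>0$. For either prior, there is a constant $C$ such that, for every design $P_X$ and all $n\ge2$,
\[
R_n(P_X)\le\sup_{f_0\in\F}\risk(f_0)\le C\min\Big\{\frac1n\sum_{m=1}^nR_m(P_X),\ R_n(P_X)\log n\Big\}+Cn^{\delta-1}.
\]
In particular, if $R_n(P_X)=O(n^{-a}(\log n)^{a'})$ with $0<a<1$ and $a'\in\R$, then $\sup_\F\risk=O(n^{-a}(\log n)^{a'})$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The posterior thus has the optimal power of $n$ for every design. It is optimal up to a constant whenever $R_n(P_X)$ is regularly varying with index greater than $-1$.

\subsection{Explicit rates}

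We call $\mu$ a \emph{reference design} if either (A2) holds and $\mu=\Leb$, or $\kappa_1>0$ and $\mu=P_X$. When $\kappa_h>0$, put
\[
\gamma_h=1\wedge\big(\kappa_h\underline s^{(h)}/\tilde s^{(h)}\big).
\]
If $\kappa_h\underline s^{(h)}/\tilde s^{(h)}=1$, the components need not be Lipschitz, and as in \cite{YF} we let $\gamma_h$ be any number in $(0,1)$. Theorems~\ref{thm:exact} and~\ref{thm:design} need no such exception. Set $\Gamma_h=\prod_{i>h}\gamma_i$. Apart from this borderline case, the smoothness index of \cite{LLPJ} is $\tilde s^*=\min_h\Gamma_h\tilde s^{(h)}$.

\begin{theorem}[Dimension of the input laws]\label{thm:explicit}
Assume (A1) and (A3), and let $\mu$ be a reference design. Suppose that, for all $h,j,k$, the input law $\nu_{h,j}$ of $f_0$ gives positive mass to at most $C2^{\lambda_hk}$ cells of level $k$, where $\lambda_h\in(0,1]$. Then, for either prior,
\[
\risk(f_0)\lesssim n^{-2\beta/(2\beta+1)},\qquad \beta=\min_h\Gamma_h\Big(\frac1p+\frac{\kappa_h}{\lambda_h}\Big).
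\]
The choice $\lambda_1=\dots=\lambda_H=1$ is always allowed and gives $\beta=\tilde s^*$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

\begin{example}[A hidden curve]
Take $P_X=\Leb$, $d=1$, $H=2$ and $d^{(1)}=t^{(2)}=t\ge2$. Let every smoothness coordinate equal $s_0>1+t/p$. Then $\tilde s^*=s_0/t$. The first layer traces a Lipschitz curve, which meets $O(2^{k/t})$ cells of level $k$. Theorem~\ref{thm:explicit} applies uniformly over $\F$ with $\lambda_2=1/t$ and gives $\beta=s_0-(t-1)/p>\tilde s^*$. The gain over \cite{LLPJ} is a power of $n$, under the assumptions of that paper.
\end{example}

\begin{example}[A singular design with full support]\label{ex:cascade}
Take $H=1$, $t^{(1)}=d$ and $p=\infty$. Let $P_X$ divide the mass of each cell between its children in proportions $\vartheta$ and $1-\vartheta$, where $0<\vartheta<1/2$. Its support has full Minkowski dimension. Nevertheless, $\risk(f_0)\lesssim n^{u-1}$, where $u<1/(2\tilde s+1)$ solves $\vartheta^u+(1-\vartheta)^u=2^{2\tilde su}$. See Appendix~\ref{pf:ex}.
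\end{example}

\begin{remark}[Affine first layer]\label{rem:affine}
Lee et al.\ also consider $f_0(x)=g(Ax+b)$, where the affine map sends the unit cube into a unit cube, $g\in U(\B^s_{p,q})$ and $\|g\|_\infty\le1$. Here $\risk(f_0)\lesssim n^{-2\tilde s/(2\tilde s+1)}$ for every design if $\tilde s>1/p$. The same holds for $\tilde s>(1/p-1/2)_+$ if $AX+b$ has a bounded density, as it does under (A2) when $A$ has full row rank. See Appendix~\ref{pf:ex}.
\end{remark}

\section{Discussion}

The adaptive sparse priors of \cite{LLPJ} lose only a constant on composite anisotropic Besov classes. For continuous components, they also adapt to the design and to the distributions of the hidden variables.

\textbf{Why no logarithm remains.}
The priors charge about $(\log n)^2$ for each active parameter. A network of logarithmic depth can also read about $(\log n)^2$ bits from each parameter. The cost of a function is then proportional to the length of its description, and a tree code needs only a bounded number of bits per cell.

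\textbf{Future work.}
We do not know whether the averaging over $m$ and the term $n^{\delta-1}$ in Theorem~\ref{thm:design} can be removed for all designs. We give no closed formula for $R_n$, and our constants may be exponential in the dimensions $t^{(h)}$. The approximating networks serve only to bound prior mass, so the results say nothing about the cost of sampling. As in \cite{LLPJ}, the horseshoe prior is not covered.

\begin{thebibliography}{99}\small
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
\bibitem{BS} M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem{CE} I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{JMLR} 26, 2025.
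\bibitem{CB} S. Chakraborty and P. Bartlett. A statistical analysis for supervised deep learning with exponential families for intrinsically low-dimensional data. arXiv:2412.09779, 2024.
\bibitem{CDDD} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11, 2001.
\bibitem{DP} R. DeVore and V. Popov. Interpolation of Besov spaces. \emph{Trans. AMS} 305, 1988.
\bibitem{DS} R. DeVore and R. Sharpley. Besov spaces on domains in $\R^d$. \emph{Trans. AMS} 335, 1993.
\bibitem{FJ} M. Frazier and B. Jawerth. Decomposition of Besov spaces. \emph{Indiana Univ. Math. J.} 34, 1985.
\bibitem{GRR} R. Geary, R. Raman and V. Raman. Succinct ordinal trees with level-ancestor queries. \emph{ACM Trans. Algorithms} 2, 2006.
\bibitem{GGV} S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 2000.
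\bibitem{KN} M. Kesseb\"ohmer and A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. arXiv:2107.07932, 2021.
\bibitem{KL} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.
\bibitem{KK} I. Kong and Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \emph{JMLR} 26, 2025.
\bibitem{LL} K. Lee and J. Lee. Asymptotic properties for Bayesian neural network in Besov space. \emph{NeurIPS}, 2022.
\bibitem{LLPJ} K. Lee, L. Lin, J. Park and S. Jeong. Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. \emph{NeurIPS}, 2025. arXiv:2506.19144.
\bibitem{LBS} R. Liu, B. Boukai and Z. Shang. Optimal nonparametric inference via deep neural network. \emph{J. Math. Anal. Appl.} 505, 2022.
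\bibitem{NL} T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
\bibitem{NI} R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{JMLR} 21, 2020.
\bibitem{NWA} H. Nguyen, J. Westerhout and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.
\bibitem{PR} N. Polson and V. Ro\v ckov\'a. Posterior concentration for sparse deep learning. \emph{NeurIPS}, 2018.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{SN} T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. \emph{NeurIPS}, 2021.
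\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\bibitem{YF} Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
\end{thebibliography}

\appendix

\section{Supplement on posterior contraction}

The following consequence of the method of \cite{GGV} reduces the upper bounds to the construction of one network. It holds uniformly in the design.

\begin{lemma}\label{lem:post}
Assume (A3) and $\|f_0\|_\infty\le1$, and let $n^\delta\le N\le n/\log n$. Suppose that a network $\theta^*$ of depth $L_n$, with parameters in $[-1,1]$, has width at most $N/(\log n)^3$ and sparsity at most $N/(\log n)^2$. If $\|\clip\circ f_{\theta^*}-f_0\|^2_{L^2(P_X)}\le N/n$, then $\risk(f_0)\le CN/n$ for either prior.
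\end{lemma}

All lemmas are proved in Appendix~\ref{app:proofs}.

\section{Properties of Besov trees and ReLU networks}

\subsection{A single component}

Fix $t,s,p,q$ with $\tilde s>(1/p-1/2)_+$. For a cell $Q$, let $Q^-$ be its parent. Let $\xi_Q$ be the coordinatewise increasing affine map taking its closure onto $[0,1]^t$, and put $Q^*=\xi_Q^{-1}((-1,2)^t)$. The \emph{distance} between cells of one level is the $\ell_\infty$ distance between their integer grid positions. Two cells \emph{conflict} if their sets $Q^*$ intersect. Since $Q^*\subset(Q^-)^*$, we have the following fact:
\begin{equation}\label{eq:conflict}
\parbox{0.82\textwidth}{if $Q\in\Q_k$ conflicts with a cell $Q'$ of level at least $k$, then the ancestor of $Q'$ in $\Q_k$ is within distance $2$ of $Q$.}
\end{equation}

An \emph{atom} for $Q$ is a function $\psi_Q$ on $\R^t$ that vanishes outside $Q^*$ and satisfies $\|\psi_Q\circ\xi_Q^{-1}\|_{C^r}\le1$. Fix a smooth $\phi:\R^t\to[0,1]$ that equals $1$ on $[0,1]^t$ and is supported in $(-1,2)^t$. Then $\phi_Q=\phi\circ\xi_Q$ is a fixed multiple of an atom. For a sequence indexed by cells, put
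\[
\|a\|_\fb=\big\|\big(2^{k\kappa}\|(a_Q)_{Q\in\Q_k}\|_{\ell_p}\big)_{k\ge0}\big\|_{\ell_q}.
\]
With $\varpi=\min\{1,p,q\}$, the map $a\mapsto\|a\|_\fb^\varpi$ is subadditive. Finally, set
\[
(\rho,\eta)=(\infty,\ \kappa/2)\ \text{ if }\kappa>0,\qquad(\rho,\eta)=(2\vee p,\ \kappa/2-1/4)\ \text{ if }\kappa\le0.
\]
In both cases $\rho\ge p$, $\kappa+1/\rho>0$ and $-1/2<\eta<\kappa$. Write $\|g\|_Q=|Q|^{-1/\rho}\|g\|_{L^\rho(Q)}$.

The first lemma is a form of the classical atomic decomposition and extension theorems \cite{FJ,DP,DS}, with coefficients that vary slowly over the tree. All polynomials have degree less than $r$ in each variable.

\begin{lemma}[Atoms]\label{lem:atoms}
(a) For any atoms, $\|\sum_Qa_Q\psi_Q\|_{\B^s_{p,q}(\R^t)}\le C\|a\|_\fb$.

(b) Given a fixed number of functions in $U(\B^s_{p,q})$, there is a positive sequence $\alpha$ with $\|\alpha\|_\fb\le C$ and
\begin{equation}\label{eq:env}
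\alpha_{\rm root}\ge1,\qquad c\,\alpha_{Q^-}\le\alpha_Q\le2^{-\eta}\alpha_{Q^-},\qquad\alpha_Q\le C\alpha_{Q'}\ \text{ for $Q,Q'$ at distance }1,
\end{equation}
such that each given function $g$ has the following two properties. There are polynomials $P_Q$ with $\|g-P_Q\|_Q\le\alpha_Q$ and $\|P_{\rm root}\|_{\rm root}\le C$. There is also an extension $\bar g$ of $g$ to $\R^t$ that vanishes outside $(-1,2)^t$, satisfies $\|\bar g\|_\infty\le C\|g\|_\infty$, and equals $\sum_Q\alpha_Q\psi_Q$ almost everywhere for some atoms $\psi_Q$.
\end{lemma}

Suppose that $\kappa>0$. Choose $j_0$ with $s_{j_0}=\underline s$ and write $\ell_k=\ell_{k,j_0}$, so that $\ell_{k,j}\ge c\ell_k$ for all $j$. Define
\begin{equation}\label{eq:omega}
A_k=\max_{Q\in\Q_k}\alpha_Q,\qquad\omega(u)=\sum_{k\ge0}A_k\min\{1,u/\ell_k\}.
\end{equation}
The function $\omega$ is concave, nondecreasing and bounded by $C$. It vanishes at $0$ and is constant on $[1,\infty)$. The next lemma says that it is a modulus of continuity for the given functions, and that one Besov function attains it at all scales.

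\begin{lemma}[Modulus and cusp]\label{lem:cusp}
Let $\kappa>0$, and define $\gamma$ from $s$ in the same way as $\gamma_h$.

(a) The functions in Lemma~\ref{lem:atoms}(b) satisfy $|g(z)-g(z')|\le C\omega(\|z-z'\|_\infty)$.

(b) We have $\omega(u)\le Cu^\gamma$ for $u\ge0$, and $\omega(\lambda u)\le C\lambda^c\omega(u)$ for $\lambda,u\in[0,1]$.

(c) There is a continuous $V:\R^t\to[-1,1]$ with $\|V\|_{\B^s_{p,q}(\R^t)}\le C$, $V(0)=0$ and $V(u\mathbf e_{j_0})\ge c\,\omega(u)$ for $u\in[0,1]$, where $\mathbf e_{j_0}$ is the coordinate vector.
\end{lemma}

A \emph{tree} is a finite set of cells that contains the parent of each of its nonroot members. A function is \emph{$\Lambda$-coded} on a tree $\T$ if it has the form
\begin{equation}\label{eq:code}
\hat g=\sum_{Q\in\T}2^{-e_Q}\,(p_Q\circ\xi_Q)\,\mathbf 1_Q,
\end{equation}
where $e_Q-e_{Q^-}$ and the coefficients of the polynomial $p_Q$ are integers in $[-\Lambda,\Lambda]$. At the root we read $e_{Q^-}$ as $0$. Each cell thus carries a \emph{label} $(e_Q-e_{Q^-},p_Q)$ from a fixed finite alphabet.

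\begin{lemma}[Networks for coded functions]\label{lem:net}
Fix $\Lambda,v,\delta,c_L>0$ and let $n$ be large. Let $\hat g$ be $\Lambda$-coded on a tree with $N$ cells of level at most $\Lambda\log n$, and let $\nu$ be a probability measure on $[0,1]^t$. There is a network $\Phi$ with parameters in $[-1,1]$ and
\begin{equation}\label{eq:size}
\text{depth}\le c_L\log n,\qquad\text{width}\le C\frac{N+n^\delta}{(\log n)^3},\qquad\text{sparsity}\le C\frac{N+n^\delta}{(\log n)^2},
\end{equation}
such that the following holds for all $z$ outside a set of $\nu$-measure at most $n^{-v}$: we have $\Phi(z)=\hat g(z^\circ)$ for some $z^\circ\in[0,1]^t$ with $\|z-z^\circ\|_\infty\le n^{-v}$.
\end{lemma}

The network pays for all cells of a tree, whereas our lower bound uses only cells that do not conflict. The next lemma compares the two counts. It needs no relation between the weights of neighbouring cells, which is why singular input laws can be handled.

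\begin{lemma}[Packing]\label{lem:pack}
Let the weights $w_Q\in[0,1]$ satisfy
\begin{equation}\label{eq:decay}
w_{Q'}\le\min\{1,C2^{-c(k'-k)}\}\,w_Q\qquad\text{for }Q'\subset Q,\ Q\in\Q_k,\ Q'\in\Q_{k'}.
\end{equation}
Let $\W(u)$ be the largest number of pairwise nonconflicting cells of weight at least $u$. Then, for all $u>0$,
\[
\#\{Q:w_Q\ge u\}\le C\sum_{i\ge0}\W(2^iu).
\]
\end{lemma}

\subsection{Composite functions}

Assume (A1) and fix a representation of $f_0$. Fix a design $\mu$, which is arbitrary if $\kappa_1>0$ and equal to $\Leb$ otherwise. Lemma~\ref{lem:atoms}(b), applied to the components of layer $h$, gives a sequence $\alpha^{(h)}$. If $\kappa_h>0$, then \eqref{eq:omega} gives a modulus $\omega_h$. Define
\[
\Omega_H(u)=u\wedge1,\qquad\Omega_{h-1}=\Omega_h\circ\omega_h,
\]
where $\Omega_0$ is used only if $\kappa_1>0$. The function $\Omega_h$ measures the effect on the output of an error in layer $h$. It is concave, nondecreasing, at most $1$, zero at $0$, and constant on $[1,\infty)$. In particular, it is subadditive and $\Omega_h(Ku)\le K\Omega_h(u)$ for $K\ge1$. Lemma~\ref{lem:cusp}(b) and induction give
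\begin{equation}\label{eq:Omega}
\Omega_h(u)\le Cu^{\Gamma_h}\quad(u\ge0),\qquad\Omega_h(\lambda u)\le C\lambda^c\,\Omega_h(u)\quad(0\le\lambda\le1,\ 0\le u\lesssim1).
\end{equation}
For the component $(h,j)$, define weights and a set of cells by
\begin{equation}\label{eq:weights}
w_Q=\Omega_h(\alpha^{(h)}_Q)^2\,\nu_{h,j}(Q),\qquad\T_{h,j}=\{Q:w_Q\ge1/n\}.
\end{equation}
These weights satisfy \eqref{eq:decay}. For $\kappa_h>0$, this follows from \eqref{eq:env} and \eqref{eq:Omega}. Otherwise $h=1$ and $\nu_{1,j}=\Leb$, so $w_Q\le2^{-2\eta-1}w_{Q^-}$ with $2\eta+1>0$. Hence $\T_{h,j}$ is a tree, possibly empty, with levels at most $C\log n$. Let $\W_{h,j}$ be the packing function of these weights, and put
\[
N_n=1+\sum_{h,j}|\T_{h,j}|.
\]

\begin{lemma}[Approximation]\label{lem:approx}
Fix $\delta,c_L>0$. For large $n$, there is a network $\theta^*$ with parameters in $[-1,1]$ that satisfies \eqref{eq:size} with $N=N_n$ and has $\|\clip\circ f_{\theta^*}-f_0\|^2_{L^2(\mu)}\le CN_n/n$.
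\end{lemma}

\begin{lemma}[Lower bound]\label{lem:lower}
(a) For all $h,j$ and $m\ge1$, we have $\W_{h,j}(1/m)\le CmR_m(\mu)$.

(b) Let $\mu=\Leb$, and let $P$ be a design with $P\ge c\,\Leb$. There is $C_1\ge1$ such that $J\,\W_{h,j}(J^{C_1}/m)\le CmR_m(P)$ for all integers $J,m\ge1$.
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
If the input laws satisfy the condition of Theorem~\ref{thm:explicit}, then $N_n\le Cn^{1/(2\beta+1)}$. In particular, $N_n\le Cn^{1-c}$ always holds.
\end{lemma}

\section{Proofs of the technical results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:post}}

The loss is bounded, so we may take $n$ large. Consider two networks of depth $L=L_n$ and width $D$, with $(D\vee d)+1\le n/\log n$ and parameters bounded by $n$. They have $T\le n^3$. Changing one layer at a time gives
\[
\|f_\theta-f_{\theta'}\|_\infty\le(L+1)\,n^L(n/\log n)^{L+1}\|\theta-\theta'\|_\infty.
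\]
Since $(\log n)^L$ grows faster than every power of $n$,
\begin{equation}\label{eq:lip}
\|\theta-\theta'\|_\infty\le a_n\quad\Longrightarrow\quad\|f_\theta-f_{\theta'}\|_\infty\le1/n.
\end{equation}

\emph{Prior mass.} The width of $\theta^*$ has prior probability at least $e^{-CN}$. Under the spike-and-slab prior, the same bound holds for $S=1\vee\|\theta^*\|_0$, and a prescribed support of that size has probability at least $T^{-S}\ge e^{-CN}$. Under the shrinkage prior, by (B3), all coordinates where $\theta^*$ vanishes lie in $[-a_n,a_n]$ with probability at least $1/2$. By (B2), each remaining coordinate falls in $[-1,1]$ and within $a_n$ of its target with probability at least $e^{-C(\log n)^2}$. With \eqref{eq:lip} and (A3), this gives $\Pi(\mathcal A)\ge e^{-CN}$ for
\[
\mathcal A=\{(f,\sigma):\|f-f_0\|^2_{L^2(P_X)}\le4N/n,\ |\sigma-\sigma_0|\le1/n\}.
\]
Let $p_{f,\sigma}$ be the density of one observation with respect to $P_X\otimes dy$, and let $p_0$ be the true density. On $\mathcal A$, since $|f-f_0|\le2$,
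\[
\int\frac{p_0^2}{p_{f,\sigma}}=\frac{\sigma^2}{\sigma_0(2\sigma^2-\sigma_0^2)^{1/2}}\int\exp\Big(\frac{(f-f_0)^2}{2\sigma^2-\sigma_0^2}\Big)dP_X\le1+CN/n.
\]
Put $\mathcal I=\int\prod_i(p_{f,\sigma}/p_0)(X_i,Y_i)\,d\Pi$. Restricting the integral to $\mathcal A$ and using Jensen's inequality gives $\E\,\mathcal I^{-1}\le e^{CN}$. Hence $\mathcal I\ge e^{-C_0N}$ with probability at least $1-e^{-N}$, for some constant $C_0$.

\emph{Sieve.} For a constant $K\ge1$, put $\bar D=KN/(\log n)^3$ and $\bar S=KN/(\log n)^2$. The sieve consists of the networks with $D\le\bar D$, $\|\theta\|_\infty\le n$, and at most $\bar S$ parameters exceeding $a_n$ in absolute value. Both $\log\bar D$ and $\log\bar S$ are at least $(\delta/2)\log n$. The events $D>\bar D$ and $S>\bar S$ therefore have probability at most $Ce^{-cKN}$. Given $D\le\bar D$, some parameter exceeds $n$ with probability at most $n^3e^{-cn}$. Under the shrinkage prior, more than $\bar S$ parameters exceed $a_n$ with probability at most $(n^3e^{-c(\log n)^2})^{\bar S}$. Thus the complement of the sieve has mass at most $Ce^{-cKN}$, with $c$ independent of $K$.

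Set the small parameters to zero and round the others towards zero to multiples of $a_n$. By \eqref{eq:lip}, this gives a $1/n$-cover of the sieve in the supremum norm, of size at most $\bar D(Cn^4/a_n)^{\bar S}\le e^{CKN}$.

\emph{Tests.} The means are bounded and $\sigma\in[\underline\sigma,\overline\sigma]$. The formula for the Hellinger distance $d_H$ between normal laws therefore gives, uniformly in $P_X$,
\[
d_H^2(p_{f,\sigma},p_{f',\sigma'})\asymp\|f-f'\|^2_{L^2(P_X)}+(\sigma^2-\sigma'^2)^2.
\]
We use the Le Cam--Birg\'e tests \cite[Section 7]{GGV}: the density $p_0$ can be tested against the Hellinger ball of radius $d_H(p_0,p_1)/2$ about $p_1$ with both error probabilities at most $e^{-cnd_H^2(p_0,p_1)}$. Consider the pairs $(f,\sigma)$ with $f$ in the sieve and loss greater than $MN/n$. They are covered by $e^{CKN}$ such balls centred among them. Taking the maximum of the tests gives
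\[
\E\,\Pi(\text{loss}>MN/n\mid\mathcal D_n)\le e^{-N}+e^{CKN-cMN}+e^{C_0N}\big(e^{-cMN}+Ce^{-cKN}\big).
\]
Choose $K$ and then $M$ large. The right side is at most $Ce^{-N}\le CN/n$, and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:atoms}}

(a) Let $G_k$ be the sum of the terms of level $k$, and put $b_k=2^{k\kappa}\|(a_Q)_{Q\in\Q_k}\|_{\ell_p}$. Bounded overlap gives $\|G_k\|_{L^p}\le C2^{-k\tilde s}b_k$. Suppose that $|y_j|\le2^{-i/s_j}$ for all $j$ and $i\ge k\tilde s$. Then $|y_j|/\ell_{k,j}\le C2^{-(i-k\tilde s)/\overline s}$. Hence $\Delta_y^r\psi_Q$ is bounded by $C2^{-(i-k\tilde s)r/\overline s}$ and supported in a fixed dilate of $Q$. For $i<k\tilde s$, we use the bound on $\|G_k\|_{L^p}$. Since $r>\overline s$, both cases give
\[
2^iw_{r,p}(G_k,(2^{-i/s_j})_j)\le C2^{-c|i-k\tilde s|}b_k.
\]
Raise this to the power $\varpi$ and sum over $k$. The kernel $2^{-c\varpi|i-k\tilde s|}$ has bounded row and column sums, so it is bounded on $\ell_{q/\varpi}$. The $L^p$ norms are summable as well, which proves (a).

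(b) \emph{Local polynomials.} We use Whitney's inequality with the averaged modulus \cite{DP,DS}. On the unit cube it states that
\[
\inf_P\|g-P\|_{L^p}^p\le C\int_{[-1,1]^t}\|\Delta_y^rg\|_{L^p}^p\,dy,
\]
with suprema in place of integrals when $p=\infty$. Rescale it to the box $\hat Q=\overline{Q^*}\cap[0,1]^t$. Let $P_Q$ be a best approximation in $L^p(\hat Q)$, and put $o_Q=|Q|^{-1/p}\|g-P_Q\|_{L^p(\hat Q)}$. The boxes of one level have bounded overlap, so
\[
2^{-k/p}\|(o_Q)_{Q\in\Q_k}\|_{\ell_p}\le Cw_{r,p}(g,(3\ell_{k,j})_j).
\]
We have $3\ell_{k,j}\le2^{-i/s_j}$ for $i=\lfloor k\tilde s-C\rfloor$, and each $i$ arises from boundedly many $k$. For $i<0$, the modulus is at most $C\|g\|_{L^p}$. It follows that $\|o\|_\fb\le C$.

All quasi-norms on our space of polynomials are equivalent. On a fixed dilate of $Q$, we therefore have $|P_Q|\le C|Q|^{-1/p}\|g\|_{L^p(\hat Q)}$. Likewise, if $Q'$ is the parent of $Q$ or is at distance $1$ from it, then $P_Q-P_{Q'}$ has $C^r$ norm at most $C(o_Q+o_{Q'})$ there, in the coordinates $\xi_Q$.

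\emph{Extension.} Continue the grid of level $k$ to $\R^t$, and give each outside cell the polynomial of the nearest inside cell. Take a smooth $\varphi$ supported in $(-1,2)^t$ whose integer translates sum to $1$. Put $T_k=\sum_Q(\varphi\circ\xi_Q)P_Q$, summed over the extended grid, and $T_{-1}=0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Define
\[
\chi_k(z)=\prod_j\chi\big(\mathrm{dist}(z_j,[0,1])/\ell_{k,j}\big),\qquad G_k=\chi_k(T_k-T_{k-1}).
\]
Split $G_k$ by the partition of unity of level $k$, and assign each outside piece to the nearest inside cell. The bounds on differences of polynomials give $G_k=\sum_{Q\in\Q_k}a_Q\psi_Q$ for some atoms. Here $a_{\rm root}=C$, and otherwise $a_Q$ is $C$ times the sum of $o_{Q'}$ over the cells within a fixed distance of $Q$ or $Q^-$. Thus $\|a\|_\fb\le C$. The same bounds give $|T_k-P_Q|\le a_Q$ on $Q\in\Q_k$.

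On the cube, the partial sums of $\sum_kG_k$ are the $T_k$, which converge to $g$ in $L^p$. If $\kappa>0$, the series converges uniformly. Outside the cube, it is locally finite and equals $\sum_k(\chi_k-\chi_{k+1})T_k$. This is bounded by $C\|g\|_\infty$ because $\chi_k$ decreases with $k$. We have constructed $\bar g$.

\emph{Local error.} On $Q\in\Q_k$, write $g-P_Q=(T_k-P_Q)+\sum_{i\ge1}G_{k+i}$. Since $\rho\ge p$,
\[
\|g-P_Q\|_Q\le C\sum_{i\ge0}2^{-i/\rho}\big\|(a_{Q'}:Q'\in\Q_{k+i},\ Q'\subset\hat Q)\big\|_{\ell_p}.
\]
As a sequence in $Q$, the $i$th term has $\fb$-norm at most $C2^{-i(\kappa+1/\rho)}$. Hence $(\|g-P_Q\|_Q)_Q$ has bounded $\fb$-norm.

\emph{Regularization.} Let $\alpha^0$ be the pointwise maximum of the indicator of the root and of the sequences $a$ and $(\|g-P_Q\|_Q)_Q$ for all the given functions. We use the iteration of Rubio de Francia. For a nonnegative sequence $x$, let $(\mathsf Ux)_Q$ be the largest of the following numbers: $2^\eta x_{Q'}$ for a child $Q'$ of $Q$, and $\varepsilon x_{Q'}$ for $Q'$ the parent of $Q$ or a cell at distance $1$. Then
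\[
\|\mathsf Ux\|_\fb^\varpi\le\big(2^{(\eta-\kappa)\varpi}+C\varepsilon^\varpi\big)\|x\|_\fb^\varpi.
\]
The factor is less than $1$ for small $\varepsilon$. Therefore $\alpha=\sup_{i\ge0}\mathsf U^i\alpha^0$ has bounded norm. It dominates $\alpha^0$ and satisfies $\mathsf U\alpha\le\alpha$, which gives \eqref{eq:env}. Finally, $(a_Q/\alpha_Q)\psi_Q$ is again an atom.\qed

\subsection{Proof of Lemma~\ref{lem:cusp}}

The terms of level $k$ in the expansion of $g$ have a sum that is bounded by $CA_k$ and has Lipschitz constant at most $CA_k/\ell_k$. This proves (a). The first bound in (b) follows by summing \eqref{eq:omega} with $A_k\le C2^{-k\kappa}\le C\ell_k^{\kappa\underline s/\tilde s}$.

For $u\in(0,1]$, let $k_0$ be the last level with $\ell_{k_0}\ge u$, and put $\omega^\circ(u)=\sum_{k\le k_0}A_ku/\ell_k$. Since $\ell_{k_0}<2u$, we have $A_{k_0}\le2\omega^\circ(u)$. With $c_0=1\wedge(\eta/2)$,
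\[
\sum_{k>k_0}A_k\min\{1,\lambda u/\ell_k\}\le A_{k_0}\sum_{i\ge1}2^{-\eta i}(\lambda2^i)^{c_0}\le C\lambda^{c_0}\omega^\circ(u).
\]
The terms with $k\le k_0$ contribute $\lambda\omega^\circ(u)$ to $\omega(\lambda u)$. Thus $\omega(\lambda u)\le C\lambda^{c_0}\omega^\circ(u)\le C\lambda^{c_0}\omega(u)$, which completes (b). Taking $\lambda=1$ also shows that $\omega\asymp\omega^\circ$ on $(0,1]$.

For (c), let $O_k\in\Q_k$ contain the origin, and put
\[
V(z)=\Big(2\sum_kA_k\Big)^{-1}\sum_kA_k\frac{z_{j_0}}{\ell_k}\phi_{O_k}(z).
\]
Here $1\le\sum_kA_k\le C$. The series converges uniformly, $|V|\le1$, and $V(0)=0$. It has one atom at each level, with coefficient at most $CA_k$, so Lemma~\ref{lem:atoms}(a) bounds its norm. At $z=u\mathbf e_{j_0}$, all terms are nonnegative and $\phi_{O_k}(z)=1$ for $k\le k_0$. Hence $V(z)\ge c\,\omega^\circ(u)$.\qed

\subsection{Proof of Lemma~\ref{lem:net}}

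Let $K=\lfloor\Lambda\log n\rfloor$, and let $b$ be the largest power of $2$ not exceeding $n^{\delta/5}$. Fix an integer $a$, independent of $n$, such that $G=b^a>\max\{2^K,2tn^v,b\}$ for large $n$. Let $J=\lfloor c_1\log n\rfloor$, with $c_1\in(0,1]$ to be chosen. We compose networks, and carry values across layers, by storing positive and negative parts. This keeps parameters in $[-1,1]$.

\emph{Small circuits.} A small circuit is a ReLU network that may have connections skipping layers, has at most $b(\log n)^C$ inputs, units and outputs, and has parameters bounded by $n^C$. We first convert such a circuit, of depth $\ell\lesssim\log n$, to the required form. Carry all values forward to remove the skipping connections. Divide each affine map by a fixed power of $b$, so that its parameters lie in $[-1,1]$. Restore the scale after the activation by repeatedly making $b$ copies of each unit and adding them. The result has depth $O(\ell+1)$, width at most $b^2(\log n)^C$ and sparsity at most $b^4(\log n)^C$. The last two quantities are $o(n^\delta/(\log n)^3)$.

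Circuits can use three elementary operations. For integers $y$ and $i$, the indicator of $y=i$ is $\zeta(1-|y-i|)$. A product of bits $x_1,\dots,x_m$ is $\zeta(\sum_ix_i-m+1)$. If $y\in[0,b)$ has fractional part $\{y\}\le1-G^{-2}$, then
\begin{equation}\label{eq:floor}
\lfloor y\rfloor=\sum_{i=1}^{b-1}\big[\zeta(G^2(y-i)+1)-\zeta(G^2(y-i))\big].
\end{equation}

\emph{Step 1: dividing the tree.} Let $\Lambda'$ be the number of possible labels. Let $m_0\asymp\log n$ be the largest integer with $(4\Lambda')^{2m_0}\le b$. Repeatedly choose a deepest cell whose remaining subtree has at least $m_0$ cells, and remove that subtree as a \emph{block}. Whatever is left at the end forms one more block. There are $M\le N/m_0+1$ blocks, each with fewer than $2m_0$ cells.

The \emph{type} of a block is its labelled shape, without its location. It is determined by listing, in preorder, the label of each cell and which of its children belong to the block. The types can therefore be numbered by integers in $\{1,\dots,b\}$. The \emph{key} of a cell of level $k$ is the integer whose $k$ binary digits describe the path from the root to that cell. For each $k\le K$, form a table of records (key of the top cell, type), one for each block whose top cell has level $k$.

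\emph{Step 2: reading the input.} For $\tau\in(0,1/G)$, put $y_j=\zeta(z_j-\tau)<1$ and $z_j^\circ=\lfloor Gy_j\rfloor/G$. Then $\|z-z^\circ\|_\infty\le2/G\le n^{-v}$. Call $z$ bad if $\{Gy_j\}>1-1/G$ for some $j$. For uniform $\tau$, a given $z$ is bad with probability at most $t/G$. By Fubini's theorem, we can fix $\tau$ so that the bad set has $\nu$-measure at most $n^{-v}$.

If $z$ is not bad, then $\{b^iy_j\}\le1-G^{-2}$ for $i\le a$. Thus $a$ successive uses of \eqref{eq:floor} give the base-$b$ digits of $z_j^\circ$, and indicators convert these to binary digits. For every $k\le K$, the key $x_k$ of the cell of level $k$ containing $z^\circ$ is a linear function of these bits. A small circuit of bounded depth therefore outputs the bits and all the numbers $x_k/G$.

\emph{Step 3: selecting a word.} Sort table $k$ by key and cut it into $B_k$ consecutive groups of $J$ records, padding the last with records $(0,0)$. Then $\sum_kB_k\le M/J+K+1$. Let $u_i$ be the first key in group $i$. Write the records of that group as $2aJ$ base-$b$ digits $d_1,d_2,\dots$, and store them in the word
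\[
\mathsf w_i=\sum_ld_l(2b)^{-l}\in[0,1/2).
\]
With $\mathsf w_0=0$, compute
\[
\sum_{i=1}^{B_k}(\mathsf w_i-\mathsf w_{i-1})\Big[\zeta\Big(\frac{x_k}G-\frac{u_i-1}G\Big)-\zeta\Big(\frac{x_k}G-\frac{u_i}G\Big)\Big].
\]
This equals $\mathsf w/G$, where $\mathsf w$ is the word of the last group with $u_i\le x_k$, or zero if there is no such group. All parameters in this formula lie in $[-1,1]$. Spread the terms evenly over $J$ layers, carrying $x_k/G$, the running sum and the input bits. For all tables together, this takes depth $J+O(1)$, width $O(M/J^2+\log n)$ and sparsity $O(M/J+(\log n)^2)$.

\emph{Step 4: decoding the word.} The number $2b\mathsf w$ has integer part $d_1$ and fractional part below $1/2$. Formula \eqref{eq:floor} extracts $d_1$, and we keep the remainder in a new unit. Repeating this $2aJ$ times recovers the records $(\mathsf k_l,\mathsf t_l)_{l\le J}$. Then
\[
\sum_{l\le J}\zeta(\mathsf t_l-G|x_k-\mathsf k_l|)
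\]
is the type of the block whose top cell has level $k$ and contains $z^\circ$. It is zero if there is no such block. For all $k$ together, this is a small circuit of depth $O(J)$.

\emph{Step 5: evaluating the function.} For each level $k$, each type and each cell of that type, multiply two indicators. The first says that Step 4 returned this type at level $k$. The second says that the path of $z^\circ$ continues from level $k$ to this cell. There are $O(Kbm_0)$ such products. Sums of them give, for each level and label, the indicator that the cell containing $z^\circ$ belongs to the tree and has that label.

The exponents $e_Q$ along the path are linear in these indicators and take $O(\log n)$ integer values, so their indicators are also available. At each level, $\xi_Q(z^\circ)$ is linear in the bits of $z^\circ$. Expanding \eqref{eq:code} now writes $\hat g(z^\circ)$ exactly as a linear combination of $(\log n)^C$ products of bits, with coefficients bounded by $n^C$. This is a small circuit of bounded depth.

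The total depth is at most $C(J+1)$, with $C$ independent of $c_1$. Choose $c_1$ so that this is at most $c_L\log n$. The other two bounds in \eqref{eq:size} follow from Step 3, since $M\lesssim N/\log n+1$ and $J\asymp\log n$.\qed

\subsection{Proof of Lemma~\ref{lem:pack}}

By \eqref{eq:decay}, $\T=\{Q:w_Q\ge u\}$ is a finite tree. Call a cell a \emph{peak} if no cell of its level within distance $2$ has larger weight. Suppose that two peaks of levels $k\le k'$ conflict and that both have weight in $[u',2u')$. By \eqref{eq:conflict}, the ancestor at level $k$ of the second has weight less than $2u'$. Then \eqref{eq:decay} gives $k'-k\le C$. The conflict graph on these peaks therefore has bounded degree, and their number is at most $C\W(u')$. Hence the number $P$ of peaks in $\T$ satisfies
\[
P\le C\sum_{i\ge0}\W(2^iu).
\]

Go through $\T$ from the finest level to the coarsest, selecting each cell that conflicts with none selected earlier. At most $\W(u)$ cells are selected. Each $Q\in\T\cap\Q_k$ conflicts with a selected cell $Q'$, possibly itself, of level at least $k$. Put $m=2\cdot7^t$, and fix $\ell$ so that any $\ell$ consecutive halvings divide every side length by at least $2m$.

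By \eqref{eq:conflict}, at most $5^t\ell\,\W(u)$ cells $Q$ have $Q'$ of level below $k+\ell$. For any other $Q$, start at the ancestor of $Q'$ of level $k+\ell$, which lies in $\T$. While the current cell is not a peak, move to a strictly heavier cell within distance $2$, and stop after at most $m$ moves. The walk either reaches a peak or visits at least $m$ distinct cells of $\T$.

By the choice of $\ell$, each visited cell has its ancestor of level $k$ within distance $3$ of $Q$. A given cell is therefore visited by at most $7^t$ of these walks. Counting the three possibilities gives
\[
|\T|\le5^t\ell\,\W(u)+7^tP+7^t|\T|/m.
\]
The last term is $|\T|/2$, and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}

\emph{Coding a component.} Fix $(h,j)$ and omit these indices from $g$, $\alpha$, $\nu$ and $\T$. Let $\T^+$ consist of the cells within distance $1$ of a cell of $\T$. It is a tree, because the parents of neighbouring cells are equal or neighbouring. Let $\hat\T$ consist of the root and all children of cells in $\T^+$. Then $|\hat\T|\le1+2\cdot3^t|\T|$, and the leaves of $\hat\T$ partition the cube and lie outside $\T^+$.

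Put $e_Q=\lceil-\log_2\alpha_Q\rceil$. Starting from the zero polynomial above the root, define
\[
\hat P_Q=\hat P_{Q^-}+2^{-e_Q}p_Q\circ\xi_Q,
\]
where $p_Q$ is obtained by rounding the coefficients of $2^{e_Q}(P_Q-\hat P_{Q^-})\circ\xi_Q^{-1}$ to integers. Regardless of the earlier roundings, $\|P_Q-\hat P_Q\|_Q\le C\alpha_Q$. Hence
\begin{equation}\label{eq:local}
\|g-\hat P_Q\|_Q\le C\alpha_Q.
\end{equation}
Applying this to the parent and using \eqref{eq:env} gives $\|P_Q-\hat P_{Q^-}\|_Q\le C\alpha_Q$. At the root, this bound follows from $\alpha_{\rm root}\asymp1$. The coefficients of $p_Q$ are thus bounded, and so are the increments of $e_Q$. The function $\hat g$ that equals $\hat P_Q$ on each leaf $Q$ is therefore $\Lambda$-coded on $\hat\T$, with levels at most $\Lambda\log n$, for a constant $\Lambda$.

\emph{Perturbed inputs.} Suppose that $\kappa_h>0$. Let $Q(z)$ be the largest cell that contains $z$ and is not in $\T$, and put $a_{h,j}(z)=\alpha_{Q(z)}$. The cells $Q(z)$ form a partition with $|\T|+1$ members, each of weight below $1/n$. Thus
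\begin{equation}\label{eq:leaves}
\int\Omega_h(a_{h,j})^2\,d\nu\le(|\T|+1)/n.
\end{equation}
We claim that, for all $z,z'$ in the cube,
\begin{equation}\label{eq:stable}
|\hat g(z')-g(z)|\le C\big\{a_{h,j}(z)+\omega_h(\|z-z'\|_\infty)\big\}.
\end{equation}
Let $Q'\in\Q_k$ be the leaf of $\hat\T$ containing $z'$, and let $Q\in\Q_k$ contain $z$. By \eqref{eq:local} and Lemma~\ref{lem:cusp}(a), it suffices to bound $\alpha_{Q'}$. If $Q$ is within distance $1$ of $Q'$, then $Q\notin\T$. Hence $Q\subset Q(z)$ and $\alpha_{Q'}\le C\alpha_Q\le Ca_{h,j}(z)$. Otherwise $\|z-z'\|_\infty\ge c\ell_k$, and $\alpha_{Q'}\le A_k\le C\omega_h(\|z-z'\|_\infty)$. This proves the claim.

\emph{Composition.} We build the network one layer of the composition at a time, starting from $\hat Z^{(0)}=X\sim\mu$. Given $\hat Z^{(h-1)}$, apply Lemma~\ref{lem:net} to each $\hat g_{h,j}$, with the law of $\hat Z^{(h-1)}_{I_{h,j}}$, the depth constant $c_L/(2H)$, and a large constant $v$. Run these networks in parallel. If $h<H$, project their outputs onto $[0,1]$ using $\zeta(y)-\zeta(y-1)$, which cannot increase the error. Call the result $\hat Z^{(h)}$, and put $\Delta_h=\|\hat Z^{(h)}-Z^{(h)}\|_\infty$. The complete network satisfies \eqref{eq:size} with $N=N_n$.

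Suppose that $\kappa_h>0$. Outside an event of probability $Cn^{-v}$, inequality \eqref{eq:stable} and subadditivity give
\[
\Omega_h(\Delta_h)\le C\Big\{\sum_j\Omega_h\big(a_{h,j}(Z^{(h-1)}_{I_{h,j}})\big)+\Omega_{h-1}(\Delta_{h-1})+\Omega_{h-1}(n^{-v})\Big\}.
\]
On that event we use $\Omega_h\le1$. For large $v$, \eqref{eq:Omega} and \eqref{eq:leaves} yield
\begin{equation}\label{eq:rec}
\E\,\Omega_h(\Delta_h)^2\le CN_n/n+C\,\E\,\Omega_{h-1}(\Delta_{h-1})^2,
\end{equation}
where $\Delta_0=0$.

If $\kappa_1\le0$, the first step needs a separate argument. Here $\nu=\Leb$. Concavity gives $\Omega_1(u)\le(1+u/\alpha_Q)\Omega_1(\alpha_Q)$. Since $\rho\ge2$, it follows from \eqref{eq:local} that each leaf $Q$ of $\hat\T$ satisfies
\[
\int_Q\Omega_1(|g-\hat g|)^2\,dz\le Cw_Q\le C/n.
\]
On each cell of level $\lfloor\Lambda\log n\rfloor$, the function $\hat g$ is a polynomial with Lipschitz constant at most $n^{C'}$. The points within $n^{-v}$ of a boundary of such a cell have measure at most $n^{C'-v}$. Here $C'$ does not depend on $v$. At all other points, rounding the input changes $\hat g$ by at most $n^{C'-v}$. For large $v$, we again obtain $\E\,\Omega_1(\Delta_1)^2\le CN_n/n$.

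Iterating \eqref{eq:rec} gives $\E\,\Omega_H(\Delta_H)^2\le CN_n/n$. The lemma follows because $|\clip(\hat Z^{(H)})-f_0(X)|\le2\Omega_H(\Delta_H)$.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}

\emph{Rescaling into the class.} For $0<\lambda\le1$, shifting the index in the definition of the Besov norm by $\lceil\overline s\log_2(1/\lambda)\rceil$ gives
\begin{equation}\label{eq:dilate}
\|g(\cdot/\lambda)\|_{\B^s_{p,q}(\R^t)}\le C\lambda^{-\overline s}\|g\|_{\B^s_{p,q}(\R^t)}.
\end{equation}
Let $F$ be a composition with the architecture of $\F$ whose components $g_{i,l}$ are defined on all of $\R^{t^{(i)}}$. Suppose that their Besov and supremum norms are at most $K\ge2$. Put $\lambda_0=1$ and $\lambda_i=c\lambda_{i-1}^{\overline s^{(i)}}/K$, with $c$ small. Replace $g_{i,l}$ by the restriction to the unit cube of
\[
z\mapsto\tfrac12+\lambda_i\,g_{i,l}\big((z-\tfrac12\mathbf 1)/\lambda_{i-1}\big),
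\]
where $\mathbf 1=(1,\dots,1)$. Omit the shift of the argument for $i=1$ and the added $\frac12$ for $i=H$. Each new component is within $1/4$ of the added constant, and by \eqref{eq:dilate} its Besov seminorm is at most $1/4$. The new composition equals $\lambda_HF$ on $[0,1]^d$. Hence
\begin{equation}\label{eq:rescale}
\lambda_HF\in\F,\quad\text{where $\lambda_H\ge K^{-C}$ depends on $F$ only through $K$.}
\end{equation}

We prove (a) and (b) together, taking $J=1$ and $P=\mu$ for (a). Let $\mathcal S$ be a family of $\W_{h,j}(u)$ nonconflicting cells of weight at least $u$. We construct a hypercube in $\F$ of dimension $J|\mathcal S|$.

\emph{Layers before $h$.} Multiply the input by $3J-2$. In each layer before $h$, replace every component $g$ of $f_0$ by
\[
z\mapsto\sum_{a=0}^{J-1}\big\{\bar g(z-3a\mathbf 1)+3a\,\phi(z-3a\mathbf 1)\big\}.
\]
For $z$ in the unit cube, this function sends $z+3a\mathbf 1$ to $g(z)+3a$. Let $Z(x)$ consist of the coordinates in $I_{h,j}$ of the output of these layers, or of the dilated input if $h=1$. If $J=1$, the law of $Z$ under $\mu$ is $\nu_{h,j}$. In case (b), on each of the $J$ cubes $(3a\mathbf 1+[0,1]^d)/(3J-2)$, the map $Z$ is a copy of the original input map, shifted by $3a\mathbf 1$. In both cases,
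\begin{equation}\label{eq:mass}
P(Z\in Q+3a\mathbf 1)\ge cJ^{-d}\nu_{h,j}(Q),\qquad0\le a<J.
\end{equation}

\emph{Layer $h$ and later layers.} Each of these layers has a single nonzero component. In layer $h$, it reads the coordinates $I_{h,j}$ and equals
\[
\sum_{a<J}\sum_{Q\in\mathcal S}b_{a,Q}\,\phi_Q(\cdot-3a\mathbf 1),\qquad0\le b_{a,Q}\le\alpha_Q^{(h)}\wedge1.
\]
The summands have disjoint supports, so the values lie in $[0,1]$. In a layer $i>h$, the nonzero component is the cusp $V$ of Lemma~\ref{lem:cusp}(c) for that layer, and it reads the first $t^{(i)}$ coordinates. We place the nonzero component of layer $i-1$ in the position $j_0$ used by that cusp.

Together, the cusps apply a continuous map $\Psi:[0,1]\to[0,1]$, which is the identity if $h=H$. We have $\Psi(0)=0$. Lemma~\ref{lem:cusp}(c), with the monotonicity and concavity of the $\omega_i$, gives $\Psi\ge c\,\Omega_h$ on $[0,1]$. The whole composition is
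\[
F_b(x)=\sum_{a<J}\sum_{Q\in\mathcal S}\Psi\big(b_{a,Q}\,\phi_Q(Z(x)-3a\mathbf 1)\big),
\]
and at each $x$ at most one summand is nonzero. Absorb the initial dilation into the first layer. By Lemma~\ref{lem:atoms} and \eqref{eq:dilate}, all components have Besov and supremum norms at most $CJ^C$. By \eqref{eq:rescale}, there is $\lambda\ge cJ^{-C}$, independent of $b$, such that $\lambda F_b\in\F$ for every admissible $b$.

\emph{The hypercube.} Take $b_{a,Q}=\alpha^{(h)}_Q\wedge1$, and recall that $\Omega_h$ is constant on $[1,\infty)$. By \eqref{eq:mass}, the corresponding summand of $\lambda F_b$ has squared $L^2(P)$ norm at least
\[
c\lambda^2J^{-d}w_Q\ge c_2J^{-C_1}u,
\]
for constants $C_1\ge1$ and $0<c_2\le\underline\sigma^2$. Now let $u=J^{C_1}/m$. The norm is continuous in $b_{a,Q}$ and vanishes at $0$. We can therefore lower each $b_{a,Q}$ until the squared norm is exactly $c_2/m$.

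Keeping or deleting each summand gives a hypercube in $\F$ with $J|\mathcal S|$ orthogonal edges of squared length $c_2/m$. With $m$ observations, adjacent vertices have Kullback--Leibler divergence $c_2/(2\sigma_0^2)\le1/2$. Their total variation distance is at most $1/2$, by Pinsker's inequality. Assouad's lemma \cite[Theorem 2.12]{Tsy} then says that every estimator of the vertex has maximal expected Hamming loss at least $J|\mathcal S|/4$. Rounding an estimator of the function to the nearest vertex gives
\[
R_m(P)\ge\frac{c_2J|\mathcal S|}{16m}.
\]
This proves both statements.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix $(h,j)$, omit the index $h$, and let $M_k=|\T_{h,j}\cap\Q_k|$. By assumption, $M_k\le C2^{\lambda k}$. Suppose that $M_k>0$. Markov's inequality, applied to $\sum\nu_{h,j}(Q)\le1$ and to $\|\alpha\|_\fb\le C$, shows that one of these $M_k$ cells satisfies both
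\[
\nu_{h,j}(Q)\le3/M_k\quad\text{and}\quad\alpha_Q\le C2^{-k\kappa}M_k^{-1/p}.
\]
By \eqref{eq:Omega} and \eqref{eq:weights}, it also satisfies $\alpha_Q^{2\Gamma}\nu_{h,j}(Q)\ge c/n$. If $\kappa>0$, we conclude that
\[
M_k^{1+2\Gamma/p}\le Cn2^{-2k\kappa\Gamma}.
\]
If $\kappa\le0$, then $p<\infty$, $\lambda=1$ and $\nu_{h,j}(Q)=2^{-k}$. In that case
\[
M_k^{2\Gamma/p}\le Cn2^{-k(1+2\kappa\Gamma)},\qquad1+2\kappa\Gamma>0.
\]
In either case, $M_k$ has one geometrically increasing bound and one geometrically decreasing bound. So $\sum_kM_k$ is at most a constant times their common value where they cross. That value is of order $n^{1/(1+2\Gamma(1/p+\kappa/\lambda))}$. Summing over $(h,j)$ proves the first claim, and $\lambda_h=1$ gives the second.\qed

\subsection{Proofs of Theorems~\ref{thm:exact}, \ref{thm:design} and~\ref{thm:explicit}}\label{pf:main}

Let $\mu$ be a reference design, so that $P_X\le C\mu$. We may assume that $\delta\le1/2$. Take the network of Lemma~\ref{lem:approx} with $c_L=C_L/2$. Extend it to depth $L_n$ by identity layers, which add $O(\log n)$ parameters, and give all layers the same width by adding zero units. Let $N=C(N_n+n^\delta)$ with $C$ large. Lemma~\ref{lem:count} gives $N\le n/\log n$ for large $n$, so Lemma~\ref{lem:post} applies. Hence
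\begin{equation}\label{eq:master}
\risk(f_0)\le C\,(N_n+n^\delta)/n.
\end{equation}
The loss is bounded, so this holds for all $n\ge2$ after enlarging $C$. By Lemma~\ref{lem:pack}, and because all weights are at most $1$,
\begin{equation}\label{eq:sum}
N_n\le1+C\sum_{h,j}\ \sum_{0\le i\le\log_2n}\W_{h,j}(2^i/n).
\end{equation}
The constants are uniform over $f_0\in\F$.

\emph{Theorem~\ref{thm:exact}.} Take $\mu=\Leb$ and any design $P\ge c\,\Leb$. Lemma~\ref{lem:lower}(b), with $m=n$ and $J=\lfloor2^{i/C_1}\rfloor$, gives
\[
\W_{h,j}(2^i/n)\le C2^{-i/C_1}nR_n(P).
\]
The series in \eqref{eq:sum} is therefore geometric, and $N_n\le1+CnR_n(P)$. In the last layer the root has weight $1$, so $\W_{H,1}(1)\ge1$. The same lemma with $J=\lfloor n^{1/C_1}\rfloor$ then gives $nR_n(P)\ge cn^{1/C_1}$. Taking $\delta=1/(2C_1)$ in \eqref{eq:master}, we obtain $\sup_\F\risk\le CR_n(P)$. The choice $P=\Leb$ proves the first statement. The choice $P=P_X$, together with $R_n(P_X)\le\sup_\F\risk$, proves the second.

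\emph{Theorem~\ref{thm:design}.} Take $\mu=P_X$ and write $R_m=R_m(P_X)$. Each term of \eqref{eq:sum} is at most $\W_{h,j}(1/n)\le CnR_n$, by Lemma~\ref{lem:lower}(a). Thus $N_n\le1+CnR_n\log n$.

For the other bound, put $m_i=\lceil n2^{-i}\rceil$. Since $R_m$ is nonincreasing in $m$, the same lemma gives
\[
\W_{h,j}(2^i/n)\le Cm_iR_{m_i}\le2C\sum_{m_i/2<m\le m_i}R_m.
\]
Each $m$ lies in boundedly many of these ranges, so $N_n\le1+C\sum_{m\le n}R_m$. Inserting the two bounds in \eqref{eq:master} proves the inequality. The last statement follows by summing $m^{-a}(\log m)^{a'}$ over $2\le m\le n$ and choosing $\delta<1-a$.

\emph{Theorem~\ref{thm:explicit}.} Combine \eqref{eq:master} with Lemma~\ref{lem:count}, taking $\delta\le1/(2\beta+1)$.\qed

\subsection{Verification of Example~\ref{ex:cascade} and Remark~\ref{rem:affine}}\label{pf:ex}

In Example~\ref{ex:cascade}, put $v_Q=2^{-2k\tilde s}P_X(Q)$ for $Q\in\Q_k$, so that $w_Q\le Cv_Q$. By the definition of $u$, the number $v_Q^u$ is the sum of the corresponding numbers for the two children of $Q$. The maximal cells with $v_Q<1/(Cn)$ form a finite partition, and hence satisfy $\sum v_Q^u=1$. Each of them has $v_Q\ge c/n$, with $c$ depending on $\vartheta$. There are thus $O(n^u)$ such cells. Every cell of $\T_{1,1}$ is a strict ancestor of one of them, and a binary partition has fewer strict ancestors than cells. So $N_n\lesssim n^u$, and \eqref{eq:master} applies. Finally, $u\in(0,1)$, and strict concavity gives $2^{2\tilde su}<2^{1-u}$. This is the inequality $u<1/(2\tilde s+1)$.

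In Remark~\ref{rem:affine}, evaluating the affine map at the origin and at the coordinate vectors shows that all entries of $A$ and $b$ lie in $[-1,1]$. Its values are nonnegative, so one ReLU layer computes it. Apply Lemmas~\ref{lem:approx} and~\ref{lem:count} to $g$ with $H=1$. Take for $\mu$ the law of $AX+b$ if $\tilde s>1/p$, and $\Leb$ otherwise. Place the affine layer in front of the resulting network and apply Lemma~\ref{lem:post} as in the proof of \eqref{eq:master}. In the second case, the constant depends on the bound for the density of $AX+b$.\qed

\end{document}
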